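# How Much Worse Than Its Trees Can a Stochastic Optimization Forest Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimization forest grows each tree so that the tree's own decisions have low cost. It then sets these decisions aside, pools the leaves, and re-optimizes. We determine how much of the trees' quality survives this step. Suppose the trees have average regret $\epsilon$. For smooth, strongly convex costs with condition number $\kappa$ and no constraints, the worst-case ratio of forest regret to $\epsilon$ is exactly $1+(\kappa-1)^2/4$. With constraints the ratio is unbounded: the worst-case forest regret has order $\epsilon^{1/2}$ over polytopes and $\epsilon^{2/5}$ over general convex sets. For linear costs with margin exponent $\alpha$, it has order $\epsilon^{\alpha(1+\alpha)/(\alpha^2+3\alpha+1)}$. The loss also occurs for forests grown from data. On one fixed three-route shortest-path problem, each tree has expected regret $O(n^{-2/3})$ and the forest has expected regret $\Omega(n^{-1/3})$. On another, the trees are consistent and the forest is not. Finally, we characterize the aggregation rules that lose at most a prescribed constant factor, and obtain a simple safeguard for the forest policy.

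## 1. Introduction

In contextual stochastic optimization (CSO), we observe covariates $X=x\in\mathbb R^p$ and, before an uncertain quantity $Y$ is realized, would like to choose

$$
z^*(x)\in\arg\min_{z\in\mathcal Z}\bar c(z;x),\qquad \bar c(z;x)=\mathbb E[c(z;Y)\mid X=x]. \tag{1}
$$

Throughout, $\mathcal Z\subseteq\mathbb R^d$ is closed and convex, and $\bar c(\cdot;x)$ is convex. We measure a policy $z(\cdot)$ by its regret,

$$
\operatorname{Reg}(z)=\mathbb E[r(z(X);X)],\qquad r(z;x)=\bar c(z;x)-\bar c(z^*(x);x).
$$

A tree $\tau_j$ partitions the covariate space into leaves. For a leaf $R$, write $r_R(z)=\mathbb E[r(z;X)\mid X\in R]$, which is the expected cost in $R$ up to an additive constant. Let $r_j(\cdot;x)$ be this function for the leaf of $\tau_j$ that contains $x$. Trees $\tau_1,\dots,\tau_T$ define $T$ *tree policies* and one *forest policy*:

$$
z^{(j)}(x)\in\arg\min_{z\in\mathcal Z}r_j(z;x),\qquad
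\hat z(x)\in\arg\min_{z\in\mathcal Z}F(z;x),\quad F=\operatorname{avg}_j r_j. \tag{2}
$$

Here $\operatorname{avg}_j=\frac1T\sum_{j=1}^T$. With sample averages in place of leaf expectations, $\hat z$ is the forest-weighted policy of Bertsimas and Kallus (2020).

The StochOptForest algorithm of Kallus and Mao (2023) chooses splits with the decision problem in view. Its oracle criterion greedily lowers $\operatorname{Reg}(z^{(j)})$, and its two fast criteria approximate the oracle. The quantity being trained and the quantity being deployed are therefore, respectively,

$$
\epsilon=\operatorname{avg}_j\operatorname{Reg}(z^{(j)})\qquad\text{and}\qquad \rho=\operatorname{Reg}(\hat z).
$$

In regression, Jensen's inequality gives $\rho\le\epsilon$. In CSO there is a reason for doubt. An optimization-aware tree has no incentive to separate contexts that share a good decision, however much they disagree about other decisions. The pooled problem in (2) depends on exactly those disagreements. So we ask:

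> ***If the trees decide well, how badly can the forest decide?***

To our knowledge this question has not been studied. The table gives the answer for $T\ge2$ and small $\epsilon$. The first row is exact, and the others are sharp up to constants.

| Costs | Feasible set | Worst-case $\rho$ |
|---|---|---|
| Smooth, strongly convex | $\mathbb R^d$, $d\ge2$ | $(1+(\kappa-1)^2/4)\,\epsilon$ |
| Smooth, strongly convex | Polytope | $\min\{(T\epsilon)^{2/3},\ \epsilon^{1/2}\}$ |
| Smooth, strongly convex | Compact convex | $\epsilon^{2/5}$ |
| Linear, margin exponent $\alpha$ | Polytope | $\min\{(T\epsilon)^{\alpha/(1+\alpha)},\ \epsilon^{\alpha(1+\alpha)/(\alpha^2+3\alpha+1)}\}$ |
| Linear, ties allowed | Polytope | Constant, even at $\epsilon=0$ |

Sections 2–4 establish the table. They use population leaf objectives, as the oracle criterion does, so none of the loss comes from estimation. Section 5 shows that forests grown from data on a fixed problem can converge polynomially more slowly than their trees, or fail to converge. Section 6 identifies the aggregation rules that are immune to this. Related work is discussed in Section 7, and the proofs are in the appendix.

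### 1.1. Running Examples

Most of our constructions have $X\in\{-1,0,1\}$ and use two stumps. The stump $\tau_-$ has leaves $\{-1,0\}$ and $\{1\}$. The stump $\tau_+$ has leaves $\{-1\}$ and $\{0,1\}$.

**Example 1 (Three Routes).** Let $c(z;y)=y^\top z$ on the simplex $\Delta^3\subset\mathbb R^3$. Let $X$ be uniform, with mean delays $(0,6,1)$, $(0,0,1)$ and $(6,0,1)$ at $x=-1,0,1$. At $x=0$ the two stumps see the leaf means $(0,3,1)$ and $(3,0,1)$, so they take routes 1 and 2. Both stumps have zero regret. Their forest sees $(1.5,1.5,1)$ and takes route 3, which is optimal in no context. Thus $\epsilon=0$ and $\rho=1/3$.

**Example 2 (Constrained Least Squares).** Let $c(z;y)=\frac12\|z-y\|^2$. Every policy in (2) then projects a mean of $Y$ onto $\mathcal Z$. On $\mathbb R^d$ this is regression. On the simplex it is portfolio selection with a ridge penalty.

**Example 3 (A Flat Direction).** Let $\mathcal Z=\mathbb R^2$, let $Y=X$ be uniform, and set
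$$c(z;\pm1)=z_1^2\pm z_1(z_2\mp1)+(z_2\mp1)^2,\qquad c(z;0)=z_1^2 .$$

## 2. The Unconstrained Case

Without constraints, uniform curvature limits the loss to a constant factor.

**Theorem 1 (Sharp Constant: Unconstrained).** *Let $\mathcal Z=\mathbb R^d$. Suppose each $\bar c(\cdot;x)$ is twice continuously differentiable with $0\prec\mu I\preceq\nabla^2\bar c\preceq LI$, and let $\kappa=L/\mu$. Then for every forest and every $x$,*

$$
r(\hat z(x);x)\le\Big(1+\frac{(\kappa-1)^2}{4}\Big)\operatorname{avg}_j r(z^{(j)}(x);x).
$$

*Hence $\rho\le(1+(\kappa-1)^2/4)\epsilon$. For every $d\ge2$ and $\kappa\ge1$, this constant cannot be lowered, even for two stumps and quadratic costs.*

At $\kappa=1$ we recover Jensen's inequality for regression. The proof uses nothing about the leaf objectives beyond their Hessian bounds. It therefore covers empirical leaves whenever $c(\cdot;y)$ itself satisfies these bounds.

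Curvature is needed in each context. Curvature in each tree node, which is what second-order splitting criteria use, does not suffice.

**Example 3, Cont'd.** Every node of $\tau_-$ and $\tau_+$ has a positive definite Hessian. At $x=0$ the stumps choose $(0,-1)$ and $(0,1)$, so $\epsilon=0$. The pooled objective at $x=0$ is $z_1^2-z_1/2+(z_2^2+1)/2$. Thus $\hat z(0)=(1/4,0)$ and $\rho=1/48$.

## 3. The Constrained Case

Constraints change the answer even when $\kappa=1$.

**Assumption 1 (Regular Costs).** The set $\mathcal Z$ has diameter at most $D$. Each $\bar c(\cdot;x)$ is twice continuously differentiable on $\mathcal Z$, where it satisfies $0\prec\mu I\preceq\nabla^2\bar c\preceq LI$ and $\|\nabla\bar c\|\le G$.

For instance, the capacitated multi-item newsvendor satisfies this when its conditional demand densities are continuous and uniformly bounded above and away from zero on the range of feasible orders.

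### 3.1. Upper Bounds

Two leaves can have nearly equal decisions and very different Lagrange multipliers. Pooling them can move the solution off a constraint that both regard as nearly free to relax. A context with a large multiplier on that constraint then pays a first-order price, whereas the trees paid only second-order prices.

What limits the damage is that such contexts must be rare within the leaves. The next lemma makes this precise, even for decisions that vary across a leaf.

**Lemma 1 (Leaves Cannot Hide Much First-Order Regret).** *Let $\mathcal Z$ be compact, and let $h(z;x)$ be affine in $z$ with $0\le h\le r$ on $\mathcal Z$. For every leaf $R$, policy $z(\cdot)$ and $\delta>0$,*

$$
\mathbb E\big[h(z(X);X)\,\mathbb 1\{X\in R,\ r_R(z(X))\le\delta\}\big]\le(d+1)\,\delta\,\mathbb P(X\in R).
$$

Balancing the two effects gives the following bounds.

**Theorem 2 (Upper Bounds: Constrained).** *Under Assumption 1, every forest satisfies:*

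1. *$\rho\le C\,d^{3/5}\epsilon^{2/5}$, where $C$ depends only on $\mu,L,G,D$.*
2. *If $\mathcal Z$ is a polytope, then $\rho\le C\min\{(T\epsilon)^{2/3},\epsilon^{1/2}\}$, where $C$ depends only on $\mu,L,G,\mathcal Z$.*

### 3.2. Matching Lower Bounds

All three exponents are attained in Example 2, on feasible sets that do not depend on $\epsilon$.

**Theorem 3 (Lower Bounds: Constrained).** *Let $c(z;y)=\frac12\|z-y\|^2$, $T\ge2$ and $0<\epsilon_0\le2^{-12}$. In each case below, there are a distribution with $\|Y\|\le5$ and a forest of $T$ stumps with $\epsilon\le\epsilon_0$ that satisfy the stated bound.*

1. *For $\mathcal Z=\{z\in[0,1]^4:z_4\le z_3+\sqrt{z_1+z_2}\}$, we have $\rho\ge\epsilon_0^{2/5}/500$.*
2. *For $\mathcal Z=\Delta^3$, we have $\rho\ge\min\{(T\epsilon_0)^{2/3},\epsilon_0^{1/2}\}/64$.*

Thus a three-asset, long-only portfolio already rules out any constant-factor guarantee. Its worst case grows with the number of trees until $T$ is of order $\epsilon^{-1/4}$.

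## 4. The Linear Case

Now let $c(z;y)=y^\top z$ and let $\mathcal Z$ be a polytope. All policies return vertices and break ties by one fixed ordering of the vertices. Example 1 shows that some separation between decisions is necessary. Define

$$
\operatorname{gap}(x)=\min\{r(v;x):v\text{ a vertex},\ v\ne z^*(x)\}.
$$

We use the noise condition of Hu, Kallus, and Mao (2022), with exact ties excluded.

**Assumption 2 (Margin).** We have $r\le1$ on $\mathcal Z$. For some $\alpha,M>0$ and all $t>0$, we have $\mathbb P(\operatorname{gap}(X)\le t)\le Mt^\alpha$.

**Theorem 4 (Sharp Exponent: Linear).** *Let $\gamma=\alpha(1+\alpha)/(\alpha^2+3\alpha+1)$. Under Assumption 2, every forest satisfies*

$$
\rho\le C\min\{(T\epsilon)^{\alpha/(1+\alpha)},\ d\,\epsilon^{\gamma}\},
$$

*where $C$ depends only on $\alpha$ and $M$. Conversely, let $M=\max\{2,4^\alpha\}$ and $T\ge2$, and let $\epsilon_0>0$ be small enough in terms of $\alpha$. Then some problem on $\Delta^3$ satisfying Assumption 2 has a forest of $T$ stumps with*

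$$
\epsilon\le\epsilon_0,\qquad \rho\ge\min\{(T\epsilon_0)^{\alpha/(1+\alpha)},\ (\epsilon_0/8)^\gamma\}.
$$

At $\alpha=1$, the exponent is $1/2$ for a bounded number of trees and $2/5$ for large forests. The upper bound does not involve the number of vertices, which can be exponential in shortest-path problems.

## 5. Forests Grown from Data

So far we have chosen the trees ourselves and allowed the distribution to vary with $\epsilon$. We now fix the distribution and let the algorithm grow the trees.

The data are $n$ i.i.d. draws of $(X,Y)$. Each tree uses an independent, uniformly drawn subsample $I_j$ of $s\le n/2$ distinct observations. Leaf expectations in (2) are replaced by leaf averages over $I_j$. There is no depth limit, and a node is split exactly when its best candidate strictly improves the criterion.

### 5.1. The Oracle Criterion

Let $g:[-1,1]\to[-1,1]$ be odd, continuous and nondecreasing, with $g(1/20)>0$. Put $\Psi(t)=\int_0^{|t|}g$. Let $X$ be uniform on $[-1,1]^p$ with first coordinate $U$, and let $\xi\sim N(0,1)$ be independent of $X$. Consider three routes with delays

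$$
Y=\big(g(U)_++\xi,\ \ g(U)_-,\ \ a\big),\qquad c(z;y)=y^\top z,\quad\mathcal Z=\Delta^3, \tag{3}
$$

where $g_\pm=\max\{\pm g,0\}$. Route 1 is optimal for $U<0$ and route 2 for $U>0$. Route 3 has regret $a>0$ everywhere.

The candidate splits are all midpoints, on all coordinates, that leave at least a fifth of the node's observations in each child. The tree picks the candidate minimizing the empirical oracle criterion
$$\sum_{k=1,2}\ \min_{z\in\mathcal Z}\sum_{i\in I_j:\,X_i\in R_k}c(z;Y_i),$$
where $R_1,R_2$ are the children. For linear costs this is also the criterion of Elmachtoub, Liang, and McNellis (2020).

For large $s$, let $b_s\in(0,1]$ be the unique positive solution of $\Psi(b)=\sqrt{b/s}$.

**Theorem 5 (The Forest Is Slower Than Its Trees).** *There are absolute constants $c_*,C>0$ with the following property. Fix $p$, $g$ and $0<a\le c_*\Psi(1)$. For all sufficiently large $s$, all $n\ge2s$, all $T\ge2$ and every $j$,*

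$$
\mathbb E\operatorname{Reg}(z^{(j)})\le C\sqrt{b_s/s},\qquad
\mathbb E\operatorname{Reg}(\hat z)\ge c_*\,a\,b_s .
$$

Taking $s=\lfloor n/2\rfloor$ gives the following rates. In the first two rows the optimal route is almost surely unique.

| $g(u)$ | Each tree | Forest |
|---|---|---|
| $u$ | $O(n^{-2/3})$ | $\Omega(n^{-1/3})$ |
| $\operatorname{sign}(u)\,e^{-1/\lvert u\rvert}$ | $O(n^{-1/2})$ | $\Omega(1/\log n)$ |
| $\operatorname{sign}(u)\,(\lvert u\rvert-1/40)_+$ | $O(n^{-1/2})$ | $\Omega(1)$ |

Each tree locates the decision boundary to within about $b_s$ and then stops. Its errors are cheap, because routes 1 and 2 are nearly tied there. Between the trees' thresholds, however, the forest pools leaves from opposite sides and takes route 3.

### 5.2. The Approximate Criteria

Consider a node with empirical solution $z_0$ and Hessian $H$. Suppose its children have sample shares $p_k$ and mean gradients $h_k$ at $z_0$. The *approximate risk* criterion of Kallus and Mao scores the improvement from the split as $\frac12\sum_kp_kh_k^\top H^{-1}h_k$. Their *approximate solution* criterion evaluates the cost of child $k$ at $z_0-H^{-1}h_k$. These criteria need curvature and do not apply to (3), but they can fail in the same way.

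**Proposition 1 (Inconsistency Under All Three Criteria).** *In Example 3, encode the covariate as the two features $\mathbb 1\{X\ge0\}$ and $\mathbb 1\{X\ge1\}$, and draw one candidate feature uniformly at each node. Fix $T\ge2$ and any of the three criteria. As $s\to\infty$, all trees have zero regret with probability tending to one, while $\liminf\mathbb E\operatorname{Reg}(\hat z)>0$.*

## 6. Safe Aggregation

We now ask which ways of combining trees preserve their regret. Fix a compact $\mathcal Z$ and let $\mathcal S$ be the set of strongly convex $C^2$ functions on $\mathbb R^d$. An *aggregation rule* is any map $\mathcal A:\mathcal S^T\to\mathcal Z$. It defines a policy by acting, at each $x$, on the expected cost functions of the $T$ leaves that contain $x$.

For $K\ge1$, call the rule *$K$-safe* if this policy has regret at most $K\epsilon$ for every convex CSO problem on $\mathcal Z$ and every forest with leaf costs in $\mathcal S$. Given the minimizers $z^{(j)}$ of the leaf costs over $\mathcal Z$, define

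$$
\mathcal D_K=\Big\{\sum_j\lambda_jz^{(j)}:\ \sum_j\lambda_j=1,\ \ 0\le\lambda_j\le K/T\Big\}.
$$

This is the zonoid trimmed region of the tree decisions at level $1/K$ (Koshevoy and Mosler 1997).

**Theorem 6 (Characterization of Safe Rules).** *A rule is $K$-safe if and only if its output always lies in $\mathcal D_K$. Moreover, every policy with values in $\mathcal D_K$ has regret at most $K\epsilon$, for any convex problem and however the tree policies were obtained.*

In particular, averaging the tree decisions is the only rule that is never worse than the average tree. Knowing the entire leaf objectives does not enlarge the set of safe decisions.

Pooling is still useful, since a small leaf has too few observations to decide well on its own. Theorem 6 suggests keeping the pooled objective and restricting its domain:

$$
\hat z_K(x)\in\arg\min_{z\in\mathcal D_K}F(z;x). \tag{4}
$$

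This attains the lowest pooled cost that a $K$-safe rule can attain, and $\hat z(x)$ solves it whenever $\hat z(x)\in\mathcal D_K$. For linear costs and integer $T/K$, it ranks the tree decisions by pooled cost and averages the best $T/K$. With any fixed $K$, it restores the trees' rates in Theorem 5 and consistency in Proposition 1.

## 7. Discussion

### 7.1. Comparison to Guarantees for Forest Policies

Kallus and Mao (2023) prove asymptotic optimality for trees that keep splitting along every covariate affecting $\bar c$. The leaves then shrink, and the whole objective is estimated consistently whatever the splitting criterion. The forest results of Bertsimas and McCord (2019) and Otero and Demeulemeester (2026) also rest on shrinking leaves, as does the estimation theory of Athey, Tibshirani, and Wager (2019).

Our trees in Section 5 stop when splitting no longer helps their decisions, so there is no conflict with these results. Section 5 shows that the shrinking-leaf assumption cannot be replaced by consistency of the tree policies. Theorems 1, 2 and 4 give conditions under which tree regret does control forest regret, with no assumption on leaf geometry.

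Cube-root behavior of estimated thresholds is classical (Kim and Pollard 1990), and Bühlmann and Yu (2002) used it to explain why subsampling and averaging help regression stumps. In Theorem 5 the same variability harms the pooled decision.

### 7.2. Ensembles and Minimizers of Sums

Breiman (1996) gave the Jensen argument for regression and observed that voting can worsen poor classifiers. Biau, Devroye, and Lugosi (2008) showed that voting nevertheless preserves consistency. Mattei and Garreau (2023) relate the benefit of averaging to convexity of the loss. Barnhard, Opocher, and Singh (2026) distinguish averaging scores from averaging decisions in binary treatment choice. The sufficiency half of Theorem 6 is the familiar Jensen argument.

Globus-Harris et al. (2024) and Guo, Li, and Mu (2026) design aggregators for downstream decisions with guarantees relative to the constituent forecasts. We instead determine the worst case of the aggregator that forests already use.

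The closest mathematical work locates the minimizer of a sum from the minimizers of its terms (Kuwaranancharoen and Sundaram 2018, Hendrickx and Rabbat 2020). Zamani, Glineur, and Hendrickx (2024, Theorem 5.1) show that if the individual minimizers lie in a unit ball, the minimizer of the sum lies within $(\sqrt\kappa+1/\sqrt\kappa)/2$ of its center. This yields the factor $(\kappa+1)^2/4$ relative to the *worst* tree at each $x$. Theorem 1 compares with the *average* tree and gives the optimal constant. Our constrained bounds also use a fact absent from that setting: each summand is a conditional average of the functions by which the decision is judged.

## 8. Concluding Remarks

Training trees on their own decision cost permits them to discard information that pooling later relies on. We have quantified the resulting loss sharply, shown that it arises when trees are grown from data, and characterized the rules that avoid it.

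These are worst-case results, and they do not say how often the loss is material in applications. Theorems 2 and 4 concern population leaves, and Section 5 depends on stopping when no split improves the criterion. A natural next step is to compare the safeguard (4) with ordinary pooling when leaves are small and noisy.

## References

Athey S, Tibshirani J, Wager S (2019) Generalized random forests. *Ann. Statist.* 47(2).

Barnhard H, Opocher G, Singh R (2026) Stable policy learning. arXiv:2609.19418.

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66(3).

Bertsimas D, McCord C (2019) From predictions to prescriptions in multistage optimization problems. arXiv:1904.11637.

Biau G, Devroye L, Lugosi G (2008) Consistency of random forests and other averaging classifiers. *J. Mach. Learn. Res.* 9.

Bonnesen T, Fenchel W (1934) *Theorie der konvexen Körper*. Springer.

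Breiman L (1996) Bagging predictors. *Machine Learning* 24(2).

Bühlmann P, Yu B (2002) Analyzing bagging. *Ann. Statist.* 30(4).

Elmachtoub AN, Liang JCN, McNellis R (2020) Decision trees for decision-making under the predict-then-optimize framework. *ICML*.

Globus-Harris I, Gupta V, Kearns M, Roth A (2024) Model ensembling for constrained optimization. arXiv:2405.16752.

Guo X, Li Y, Mu Y (2026) Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Hendrickx JM, Rabbat MG (2020) Stability of decentralized gradient descent in open multi-agent systems. *IEEE CDC*.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49(4).

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Sci.* 68(6).

Kallus N, Mao X (2023) Stochastic optimization forests. *Management Sci.* 69(4). arXiv:2008.07473.

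Kim J, Pollard D (1990) Cube root asymptotics. *Ann. Statist.* 18(1).

Koshevoy G, Mosler K (1997) Zonoid trimming for multivariate distributions. *Ann. Statist.* 25(5).

Kuwaranancharoen K, Sundaram S (2018) On the location of the minimizer of the sum of two strongly convex functions. *IEEE CDC*.

Mattei PA, Garreau D (2023) Are ensembles getting better all the time? arXiv:2311.17885.

Otero R, Demeulemeester E (2026) Contextual stochastic optimization using learned feature representations. arXiv:2611.36592.

Zamani M, Glineur F, Hendrickx JM (2024) On the set of possible minimizers of a sum of convex functions. arXiv:2403.05467.

## Appendix: Omitted Proofs

We drop the argument $x$ when it is fixed. In the three-point constructions, $q$ is the fraction of trees equal to $\tau_-$, and the rest equal $\tau_+$. We write $w=\mathbb P(X=0)$. Unless stated otherwise, $\mathbb P(X=\pm1)=(1-w)/2$. The point $0$ then has share $\theta=2w/(1+w)$ of its leaf, so $\theta/2\le w\le\theta$.

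### A.1. Proofs for Section 2

**Proof of Theorem 1.** Put $\beta=(\kappa-1)^2/4$.

*Upper bound.* Integrating the Hessian along a segment gives $\nabla r_j(\hat z)=H_j(\hat z-z^{(j)})$ for symmetric matrices with $\mu I\preceq H_j\preceq LI$. Optimality of $\hat z$ gives $\operatorname{avg}_jH_j(\hat z-z^{(j)})=0$.

Let $y$ minimize $\frac\beta Lr(y)+\frac12\|y-\hat z\|^2$, and put $u=\nabla r(y)$. Then $\hat z-y=\beta u/L$. Set $v=(\operatorname{avg}_jH_j)^{-1}u$ and $u_j=H_jv$, so that

$$
\operatorname{avg}_ju_j=u,\qquad\operatorname{avg}_ju_j^\top z^{(j)}=u^\top\hat z .
$$

Since $H_j^2\preceq(\mu+L)H_j-\mu LI$,

$$
\operatorname{avg}_j\|u_j\|^2\le(\mu+L)u^\top v-\mu L\|v\|^2\le\frac{(\kappa+1)^2}{4\kappa}\|u\|^2 .
$$

Hence $\operatorname{avg}_j\|u_j-u\|^2\le(\beta/\kappa)\|u\|^2$. Strong convexity and Young's inequality give

$$
r(z^{(j)})\ge r(y)+u^\top(z^{(j)}-y)+\frac\mu2\|z^{(j)}-y\|^2
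\ge r(y)+u_j^\top(z^{(j)}-y)-\frac{\|u_j-u\|^2}{2\mu}.
$$

Averaging yields $\operatorname{avg}_jr(z^{(j)})\ge r(y)+\beta\|u\|^2/(2L)$. On the other hand, smoothness and $r\ge0$ give $\|u\|^2/(2L)\le r(y)$. Therefore

$$
r(\hat z)\le r(y)+(2\beta+\beta^2)\frac{\|u\|^2}{2L}\le(1+\beta)\Big(r(y)+\frac{\beta\|u\|^2}{2L}\Big).
$$

*Sharpness.* It suffices to take $d=2$ and $\mu=1$, since each extra coordinate can be given the cost $z_l^2/2$. Let

$$
H_\pm=\frac1{1+\kappa}\begin{pmatrix}2\kappa&\pm\sqrt\kappa(\kappa-1)\\ \pm\sqrt\kappa(\kappa-1)&1+\kappa^2\end{pmatrix},\qquad y_\pm=(1,\pm\sqrt{\kappa\beta}).
$$

Both matrices have eigenvalues $1$ and $\kappa$. Take $q=1/2$ and

$$
\bar c(z;\pm1)=\tfrac12(z-y_\pm)^\top H_\pm(z-y_\pm),\qquad\bar c(z;0)=\tfrac12(\kappa z_1^2+z_2^2).
$$

As $w\to0$, the leaves containing $0$ have solutions $y_\pm+O(w)$. So $\epsilon=w\kappa(1+\beta)/2+O(w^2)$. The forest decision at $0$ tends to
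$$(H_++H_-)^{-1}(H_+y_++H_-y_-)=(1+\beta,0).$$
So $\rho\ge w\kappa(1+\beta)^2/2-o(w)$, and $\liminf\rho/\epsilon\ge1+\beta$. ∎

### A.2. Proofs for Section 3

**Proof of Lemma 1.** The set $S=\{z\in\mathcal Z:\mathbb E[h(z;X)\mid X\in R]\le\delta\}$ is compact and convex, and it contains $\{r_R\le\delta\}$. If it is empty, there is nothing to prove. Otherwise let $m$ be its centroid within its affine hull.

The Minkowski–Radon theorem states that $m-(z-m)/d\in S$ for all $z\in S$ (Bonnesen and Fenchel 1934). The affine function $h(\cdot;x)$ is nonnegative at that point, so $h(z;x)\le(d+1)h(m;x)$ for all $z\in S$. Integrate over $R$ and use $m\in S$. ∎

We also use the following consequence of Markov's inequality over $j$:

$$
\mathbb 1\{F(z;x)\le\delta\}\le2\operatorname{avg}_j\mathbb 1\{r_j(z;x)\le2\delta\}. \tag{5}
$$

**Proof of Theorem 2.** Define the nonnegative functions of $x$

$$
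d_j=\|z^{(j)}-z^*\|,\quad u^2=\operatorname{avg}_jd_j^2,\quad e=\operatorname{avg}_jr_j(z^{(j)}),\quad\Gamma=F(\hat z)-e,\quad W=u^2+e+\Gamma .
$$

Strong convexity gives $\mathbb Eu^2\le2\epsilon/\mu$. Each tree policy is constant on its leaves, so $\mathbb Ee=\epsilon$. Also $u\le D$ and $e\le GD$.

*Step 1: reduction to moments of $W$.* Strong convexity of $r_j$ gives $\Gamma\ge\frac\mu2\operatorname{avg}_j\|\hat z-z^{(j)}\|^2$. Hence
$$\|\hat z-z^*\|^2\le2u^2+4\Gamma/\mu\le CW.$$
Let $h(z;x)=\nabla\bar c(z^*(x);x)^\top(z-z^*(x))$. On $\mathcal Z$ we have $0\le h\le r\le h+\frac L2\|z-z^*\|^2$.

On $\{W\le\delta\}$ we have $F(\hat z)\le\delta$ and $r(\hat z)\le h(\hat z)+C\delta$. By (5) and Lemma 1, this event contributes at most $4(d+1)\delta+C\delta$ to $\rho$.

On $\{W>\delta\}$ we have $r(\hat z)\le G\|\hat z-z^*\|\le C\delta^{1/2-k}W^k$ for any $k\ge1$. Thus $\rho\le C(d\delta+\delta^{1/2-k}\mathbb EW^k)$. Choosing $\delta$ to equate the two terms gives

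$$
\rho\le C\,d^{(2k-1)/(2k+1)}\big(\mathbb EW^k\big)^{2/(2k+1)}. \tag{6}
$$

*Step 2: general sets.* We have $\Gamma\le F(z^*)-e\le Gu$. So $W^2\le C(u^2+e)$, and (6) with $k=2$ proves statement 1.

*Step 3: polytopes.* There are $t_0,K_0>0$ with the following property. If $z\in\mathcal Z$ is within distance $t\le t_0$ of every face in a collection, then these faces have a common point within $K_0t$ of $z$.

To see this, note that there are finitely many collections. Compactness excludes those with empty intersection once $t_0$ is small. For the others, apply Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

Let $\Phi_j$ be the face containing $z^{(j)}$ in its relative interior. For $t\le t_0$, pick $z^\circ\in\mathcal Z$ within $K_0t$ of $z^*$ and lying in every $\Phi_j$ with $d_j\le t$.

- If $d_j\le t$, then $\nabla r_j(z^{(j)})$ is orthogonal to $\Phi_j-z^{(j)}$. So $r_j(z^\circ)-r_j(z^{(j)})\le\frac L2(K_0+1)^2t^2$.
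- If $d_j>t$, then $r_j(z^\circ)-r_j(z^{(j)})\le G(K_0+1)d_j$.

Since $F(\hat z)\le F(z^\circ)$, we obtain

$$
\Gamma\le C\big(t^2+\operatorname{avg}_jd_j\mathbb 1\{d_j>t\}\big). \tag{7}
$$

This also holds for $t>t_0$, because $\Gamma\le GD$.

If $u=0$ then $\Gamma=0$. Otherwise the average in (7) is at most $u^2/t$, and $t=u^{2/3}$ gives $\Gamma^{3/2}\le Cu^2$. Taking instead $t=\max_jd_j\le\sqrt T\,u$ gives $\Gamma\le CTu^2$. Hence $\mathbb EW^{3/2}\le C\epsilon$ and $\mathbb EW\le CT\epsilon$. Apply (6) with $k=3/2$ and $k=1$. ∎

**Proof of Theorem 3.** In both cases $Y=m_X$ is a function of $X$.

*Statement 1.* Let $v=\epsilon_0^{1/5}\le1/4$, $\theta=v/25$ and $q=\lfloor T/2\rfloor/T\in[1/3,1/2]$. Set

$$
m_{-1}=(-4,v^2,0,v),\qquad m_0=(v^2,v^2,-1,v),\qquad m_1=(v^2,-4,0,v).
$$

For these vectors and for the leaf means, clipping to $[0,1]^4$ gives a point of $\mathcal Z$, which is therefore the projection. The leaves containing $0$ choose $(0,v^2,0,v)=z^*(-1)$ and $(v^2,0,0,v)=z^*(1)$, while $z^*(0)=(v^2,v^2,0,v)$. So $\epsilon=wv^4/2\le\epsilon_0$.

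The pooled mean at $0$ is $(-N_1,-N_2,-\theta,v)$, where $N_1,N_2\ge4(1-\theta)/3-v^2\ge1$. Hence $z=\hat z(0)$ minimizes

$$
\phi(z)=N_1z_1+N_2z_2+\theta z_3+\tfrac12\big(z_1^2+z_2^2+z_3^2+(z_4-v)^2\big)
$$

over $\mathcal Z$. The feasible point $(0,0,v/2,v/2)$ has $\phi=0.27v^2$. Feasibility of $z$ and the Cauchy–Schwarz inequality give

$$
v-z_3\le\sqrt{z_1+z_2}+|v-z_4|\le\sqrt{3\phi(z)}\le0.9v .
$$

Finally, $r(z;0)\ge(z^*(0)-m_0)^\top(z-z^*(0))=z_3$. So $\rho\ge wv/10\ge v^2/500$.

*Statement 2.* Let $u=\min\{(T\epsilon_0)^{1/3},\epsilon_0^{1/4}\}\le1/8$, $\theta=u/4$ and $q=\lceil2uT\rceil/T$. Then $2u\le q\le\max\{1/T,4u\}\le1/2$. Set

$$
m_{-1}=(-1,0,1),\qquad m_0=(u,-1,1-u),\qquad m_1=(u,0,1-u).
$$

The projection of $m$ onto $\Delta^3$ is $(m+\lambda\mathbf 1)_+$, with $\lambda$ chosen to make the entries sum to one. Thus $z^*(0)=z^*(1)=(u,0,1-u)$, and $\tau_+$ has zero regret. The leaf $\{-1,0\}$ has $\lambda=\theta u$ and chooses $(0,0,1)=z^*(-1)$, so $\tau_-$ has regret $wu^2$. Hence
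$$\epsilon\le qu^3/4\le\max\{u^3/T,u^4\}\le\epsilon_0.$$

Put $u'=(1-q+q\theta)u\in[u/2,u]$. The pooled mean at $0$ is $(u'-q(1-\theta),\,-\theta,\,1-u')$. For $\lambda=(u'+\theta)/2$, we have $u'+\lambda\le13q/16\le q(1-\theta)$. So the first coordinate is clipped to zero and the other two sum to one. This gives $\hat z_2(0)=(u'-\theta)/2\ge u/8$. As above, $r(z;0)\ge z_2$, and therefore $\rho\ge wu/8\ge u^2/64$. ∎

### A.3. Proofs for Section 4

**Proof of Theorem 4.** *First upper bound.* Suppose all trees choose $z^*(x)$. Then the vertices minimizing $F$ are those minimizing every $r_j$, and the common tie-breaking rule gives $\hat z(x)=z^*(x)$. On $\{\operatorname{gap}>t\}$ we have

$$
\mathbb 1\{z^{(j)}\ne z^*\}\le r(z^{(j)})/t . \tag{8}
$$

Hence $\rho\le Mt^\alpha+T\epsilon/t$. If $\epsilon=0$, this gives $\rho=0$. Otherwise take $t=(T\epsilon)^{1/(1+\alpha)}$.

*Second upper bound.* Call a leaf $R$ *ambiguous* if two distinct vertices $v,v'$ both satisfy $r_R\le2\delta$. Since $\operatorname{gap}(x)\le r(v;x)+r(v';x)$, at least half of the mass of such a leaf has $\operatorname{gap}\le8\delta$. So the ambiguous leaves of any tree have total mass at most $2M(8\delta)^\alpha$.

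In any other leaf, $r_j(\hat z)\le2\delta$ forces $\hat z=z^{(j)}$. Now apply (5), and use Lemma 1 with $h=r$ on the ambiguous leaves:

$$
\mathbb E\big[r(\hat z)\mathbb 1\{F(\hat z)\le\delta\}\big]\le2\epsilon+8(d+1)M\delta(8\delta)^\alpha .
$$

Next, $F(\hat z)\le F(z^*)\le e+\operatorname{avg}_j\mathbb 1\{z^{(j)}\ne z^*\}$, with $e$ as in Section A.2. By (8) and Markov's inequality, for $t\le1$,

$$
\mathbb P(F(\hat z)>\delta)\le Mt^\alpha+2\epsilon/(t\delta).
$$

Take $t=\epsilon^{\gamma/\alpha}$ and $\delta=\epsilon^{\gamma/(1+\alpha)}$. Because $1/\gamma=1+1/\alpha+1/(1+\alpha)$, the two right-hand sides sum to at most $Cd\,\epsilon^\gamma$.

*Lower bound.* Let
$$w=\min\{(T\epsilon_0)^{\alpha/(1+\alpha)},(\epsilon_0/8)^\gamma\},\qquad\delta=w^{1/(1+\alpha)},\qquad t=w^{1/\alpha}.$$
For small $\epsilon_0$ we have $\delta\le1/16$ and $\delta^\alpha\le1/2$. Give masses $w$ and $\delta^\alpha$ to $x=0$ and $x=1$, and the remainder to $x=-1$. Let $Y=m_X$ with

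$$
m_{-1}=(1,0,1/4),\qquad m_0=(0,t,1),\qquad m_1=(0,1,\delta).
$$

The gaps are $1/4$, $t$ and $\delta$, so Assumption 2 holds with the stated $M$. Take $q=\lceil4\delta T\rceil/T$, so that $4\delta\le q\le\max\{1/T,8\delta\}\le1/2$.

The point $0$ has share at most $\delta$ in either of its leaves. At $0$, the stump $\tau_+$ takes route 1 and $\tau_-$ takes route 2. Thus

$$
\epsilon=qwt\le\max\{w^{(1+\alpha)/\alpha}/T,\ 8w^{1/\gamma}\}\le\epsilon_0 .
$$

The pooled costs of routes 1 and 2 at $0$ are at least $q(1-\delta)$ and $(1-q)(1-\delta)$. Both are at least $15q/16$. Route 3 has pooled cost at most $2\delta+q(1/4+\delta)\le13q/16$. The forest therefore takes route 3, and $\rho\ge w$. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 5.** The function $\Psi(b)^2/b$ is continuous, tends to $0$ as $b\to0$, and is strictly increasing where it is positive. So $b=b_s$ is well defined for large $s$.

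Put $\sigma=s\Psi(b)=\sqrt{sb}$. Since $\Psi(b)\to0$, we have $g(b)\to0$, and hence $\sigma=b/\Psi(b)\ge1/g(b)\to\infty$. For $t\in[-1,1]$ define

$$
S_j(t)=\sum_{i\in I_j}\big(g(U_i)+\xi_i\big)\big(\mathbb 1\{U_i\le t\}-\mathbb 1\{U_i\le0\}\big).
$$

The *threshold policy* at $t$ takes route 1 if $U\le t$ and route 2 otherwise. It has regret $\Psi(t)/2$. Its total cost on $I_j$ is $S_j(t)$ plus a term that does not depend on $t$.

*Step 1: trees are stumps.* Fix $\eta>0$, small in terms of $g$ and $a$. Call tree $j$ *good* if, for every axis-parallel box $B$ and each route $l$, the averages over $I_j$ of $\mathbb 1_B(X)$ and $Y_l\mathbb 1_B(X)$ are within $\eta$ of their expectations.

Bracket each box between two boxes of a fixed fine grid, treating the positive and negative parts of $Y_l$ separately. Sub-Gaussian tail bounds for the finitely many resulting averages show that a tree is bad with probability exponentially small in $s$.

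Consider a good tree. At the root, the criterion divided by $s$ is the lowest average cost of a policy that assigns one route to each child. Each such average cost is within $2\eta$ of the policy's regret, and each child has mass at least $0.19$. So a policy that uses route 3 has regret at least $0.19a$. Any other policy of this form, apart from the threshold policies, has regret at least $\Psi(1)/2$.

Comparison with $t=0$ shows that every minimizer $t$ of $S_j$ has $\Psi(t)\le8\eta$, and hence $|t|\le1/20$. Such a split is balanced. For small $\eta$ the root is therefore split on $U$, at a minimizer $t_j$ of $S_j$.

Now let $B$ be the left child $\{U\le t_j\}$ or one of its candidate children. It has mass at least $0.09$, of which at least $0.04$ lies in $\{U\le-1/20\}$. Hence

$$
\mathbb E[Y_1\mathbb 1_B]\le4\eta,\qquad\mathbb E[Y_2\mathbb 1_B]\ge0.04\,g(1/20),\qquad\mathbb E[Y_3\mathbb 1_B]\ge0.09a .
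$$

Route 1 is thus the unique empirical optimum on every such $B$, so no further split improves the criterion. The same holds on the right for route 2. A good tree is therefore a stump whose policy is the threshold policy at $t_j$. For a bad tree, let $t_j$ be any minimizer of $S_j$.

*Step 2: regret of a tree.* We have $\mathbb ES_j(t)=s\Psi(t)/2$. Let $M_j(v)=\sup_{|t|\le\min\{v,1\}}|S_j(t)-\mathbb ES_j(t)|$. Symmetrize, and apply Doob's inequality conditionally on the data, ordering the observations by $|U_i|$ on each side of $0$. For $v\ge b$, this gives

$$
\mathbb EM_j(v)^4\le C\,\mathbb E\Big(\sum_{i\in I_j}(g(U_i)+\xi_i)^2\,\mathbb 1\{|U_i|\le v\}\Big)^2\le C(sv)^2 ,
$$

where we used $sv\ge1$.

Let $Z_j=\sup_t\{s\Psi(t)/4-S_j(t)\}\ge0$. Convexity of $\Psi$ gives $s\Psi(t)\ge2^k\sigma$ when $|t|\ge2^kb$. Therefore

$$
Z_j\le M_j(b)+\sum_{k\ge0}\big(M_j(2^{k+1}b)-2^k\sigma/4\big)_+ .
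$$

Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the $k$th term has expectation at most $C2^{-k}\sigma$. So $\mathbb EZ_j\le C\sigma$, with $C$ absolute.

Because $S_j(t_j)\le S_j(0)=0$, we have $\Psi(t_j)\le4Z_j/s$. Bad trees have regret at most $1$ and contribute $o(1/s)$. This proves the first inequality of the theorem.

*Step 3: two trees disagree with constant probability.* Let

$$
A_1=\{i\in I_1\setminus I_2:-b<U_i\le-b/2\},\qquad A_2=\{i\in I_2\setminus I_1:b/2<U_i\le b\}.
$$

Since $s\le n/2$, each $|A_j|$ has mean at least $sb/8\to\infty$. Its variance is at most its mean. Let $\mathcal E$ be the event that, for $j=1,2$,

$$
|A_j|\ge sb/16,\qquad Z_j+|S_j(b)|+|S_j(-b)|\le\Lambda\sigma .
$$

By Chebyshev's inequality, Step 2 and Markov's inequality, $\mathbb P(\mathcal E)\ge1/2$ for an absolute constant $\Lambda$ and all large $s$. Let $\mathcal E'$ be the event that all minimizers of $S_1$ lie below $-b/2$ and all minimizers of $S_2$ lie above $b/2$.

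Condition on covariates and subsamples with $|A_1|,|A_2|\ge sb/16$. Define $h\in\mathbb R^n$ to equal $2\Lambda\sigma/|A_1|$ on $A_1$, to equal $-2\Lambda\sigma/|A_2|$ on $A_2$, and to vanish elsewhere. Then $\|h\|^2\le128\Lambda^2$.

Replacing $\xi$ by $\xi+h$ leaves $S_1(t)$ unchanged for $t\ge-b/2$, where it is at least $-Z_1$. It lowers $S_1(-b)$ by $2\Lambda\sigma$, which on $\mathcal E$ takes it strictly below $-Z_1$. The same argument applies to $S_2$ on the other side. Thus $\xi\in\mathcal E$ implies $\xi+h\in\mathcal E'$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives, conditionally,

$$
\mathbb P(\xi\in\mathcal E)\le\mathbb P(\xi+h\in\mathcal E')\le e^{\|h\|^2/2}\,\mathbb P(\xi\in\mathcal E')^{1/2}.
$$

Averaging and using Jensen's inequality yields $\mathbb P(\mathcal E')\ge c_0:=e^{-128\Lambda^2}/4$. This holds for every ordered pair of distinct trees.

*Step 4: regret of the forest.* Set $c_*=c_0/16$. Fix $x$ with $|x_1|\le b/2$, and let $\pi=\operatorname{avg}_j\mathbb 1\{t_j<x_1\}$. Step 3 gives $\mathbb E[\pi(1-\pi)]\ge c_0(T-1)/T\ge c_0/2$. As $\pi(1-\pi)\le1/4$, it follows that

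$$
\mathbb P\big(\min\{\pi,1-\pi\}\ge c_0/4\big)\ge c_0 .
$$

In a good tree, the right-leaf average of $Y_1$ and the left-leaf average of $Y_2$ are at least $\Psi(1)/2$. The other two leaf averages of $Y_1$ and $Y_2$ are at least $-3\eta$. So routes 1 and 2 both have pooled cost at $x$ of at least

$$
\min\{\pi,1-\pi\}\frac{\Psi(1)}2-3\eta-V,\qquad V=\operatorname{avg}_j\mathbb 1\{j\text{ is bad}\}\Big(1+\max_{i\in I_j}|\xi_i|\Big).
$$

By Cauchy–Schwarz, $\mathbb EV\le(1+\sqrt s)\,\mathbb P(\text{tree 1 is bad})^{1/2}\to0$, uniformly in $n$ and $T$.

Take $\eta\le a/4$. For large $s$, with probability at least $c_0/2$, we have both $\min\{\pi,1-\pi\}\ge c_0/4$ and $V<a/4$. Since $c_0\Psi(1)/8\ge2a$, both pooled costs then exceed $a$. The forest takes route 3 and incurs regret $a$ at $x$. Integrating over $\{|x_1|\le b/2\}$, which has mass $b/2$, gives $\mathbb E\operatorname{Reg}(\hat z)\ge c_0ab/4\ge c_*ab$. ∎

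**Proof of Proposition 1.** At the population frequencies, the root has solution $(1/3,0)$, cost $5/9$ and Hessian $\operatorname{diag}(2,4/3)$. The children of $\tau_+$ have gradients $(1/6,5/6)$ and $(-1/3,-5/3)$ there, so the approximate risk criterion reports a strict improvement. The approximate solutions are $(1/4,-5/8)$ and $(1/2,5/4)$, with overall cost $13/64<5/9$. The oracle cost is $0$. The stump $\tau_-$ is symmetric.

By continuity, with probability tending to one, every root is split on whichever feature it draws. In each child, the solution $(0,\pm1)$ minimizes the cost of every observation in that child. No criterion then reports an improvement, and the tree stops with zero regret.

Both features are drawn at some root with probability $1-2^{1-T}$. On that event $q\in\{1/T,\dots,1-1/T\}$, and the pooled objective at $x=0$ converges to the strongly convex quadratic

$$
\tfrac q2\,c(z;-1)+\tfrac{1-q}2\,c(z;1)+\tfrac12z_1^2 .
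$$

On the line $z_1=0$, this is minimized at $z_2=1-2q$. Its derivative in $z_1$ at that point is $-2q(1-q)\ne0$. Its global minimizer therefore has $z_1\ne0$, and so has positive regret at $x=0$. ∎

### A.5. Proofs for Section 6

**Proof of Theorem 6.** *Sufficiency.* If $z=\sum_j\lambda_jz^{(j)}\in\mathcal D_K$, then convexity and $r\ge0$ give
$$r(z;x)\le\sum_j\lambda_jr(z^{(j)};x)\le K\operatorname{avg}_jr(z^{(j)};x).$$

*Necessity.* Suppose $y=\mathcal A(f_1,\dots,f_T)\notin\mathcal D_K$. By strict separation and linear programming duality, some vector $v$ satisfies

$$
v^\top y>\max_{z\in\mathcal D_K}v^\top z=\min_t\big\{t+K\operatorname{avg}_j(v^\top z^{(j)}-t)_+\big\}.
$$

For a minimizing $t$, the function $h(z)=(v^\top z-t)_+$ satisfies

$$
h(y)>K\operatorname{avg}_jh(z^{(j)}). \tag{9}
$$

Replace $h$ by $\eta\log(1+e^{(v^\top z-t)/\eta})$ for small $\eta>0$, and then subtract its minimum over $\mathcal Z$. Both changes preserve (9), the second because $K\ge1$. Now $h$ is convex, has bounded gradient and Hessian, and satisfies $\min_{\mathcal Z}h=0$.

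Let $X\in\mathbb R^T$ equal $0$ with probability $w$, and each unit vector $e_j$ with probability $(1-w)/T$. Let $\tau_j$ split off every $e_k$ with $k\ne j$, leaving the leaf $\{0,e_j\}$. The share $\theta$ of $0$ in this leaf is $O(w)$. Take $Y=X$ and

$$
c(\cdot;0)=h,\qquad c(\cdot;e_j)=\frac{f_j-\theta h}{1-\theta}.
$$

For small $w$ the latter functions lie in $\mathcal S$. The leaf $\{0,e_j\}$ has expected cost exactly $f_j$, so the rule chooses $y$ at $x=0$. Its regret is at least $wh(y)$.

If $f_j$ is $\mu$-strongly convex, then for all $z\in\mathcal Z$,

$$
(f_j-\theta h)(z)-(f_j-\theta h)(z^{(j)})\ge\frac\mu2\|z-z^{(j)}\|^2-\theta\|v\|\,\|z-z^{(j)}\|\ge-\frac{\theta^2\|v\|^2}{2\mu}.
$$

So tree $j$ has regret $wh(z^{(j)})+O(w^2)$. By (9), the rule's regret exceeds $K\epsilon$ for small $w$, and the rule is not $K$-safe. ∎
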